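# A short proof of generic regularity for two embeddings of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouza Allende and Still showed that, for generic $C^3$ data, the standard and the penalty embedding of a variational inequality have only generalized critical points of the five Jongen–Jonker–Twilt types for $0<t<1$. The starting point is fixed and, in the penalty case, lies strictly inside the bounding ball. We give a short proof that uses no earlier genericity or perturbation theorem for parametric programs. The five types are read off from three systems of equations, to which Sard's theorem applies directly. A semialgebraic argument replaces the openness theorem and the partitions of unity.

**Keywords:** variational inequality; one-parametric embedding; genericity; Sard's theorem

**AMS Subject Classifications:** 49J40; 65K15

## 1. Introduction

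The subject of this note is the variational inequality problem (VIP)

$$\text{find } y\in Y \text{ such that } \Phi(y)^T(y'-y)\ge 0\quad \forall y'\in Y, \tag{1}$$

where $Y=\{y\in\mathbb R^n\mid h(y)=0,\ g(y)\ge0\}$ and $\theta=(\Phi,h,g)\in C^3(\mathbb R^n,\mathbb R^{n+m+s})$. No convexity or monotonicity is assumed.

An embedding joins an easy problem at $t=0$ to (1) at $t=1$. To follow the resulting paths, one has to know which singularities can occur on them. For one-parametric optimization, Jongen, Jonker and Twilt [1] found that five types of generalized critical points suffice generically. Gómez [2] carried this over to VIP. An embedding depends on $t$ in a prescribed way, so these theorems do not apply to it directly. Bouza Allende and Still [3, Propositions 5 and 7] obtained the corresponding statements for a standard and a penalty embedding.

The proof outlined in [3], with details referred to [4], takes openness from [2]. For density it adapts the proofs of two perturbation results [5, Lemma 6.17 and Theorem 6.18], in the manner of [6], and then applies partitions of unity. We prove both statements without these ingredients, using two observations.

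* Having one of the five types is a semialgebraic condition on finitely many derivatives. The good data are therefore automatically a countable intersection of open sets, and only polynomial data have to be perturbed. No analysis near a singular point is needed.
* If null vectors are treated as unknowns, all defining conditions but one follow from the regularity of three systems. These systems are triangular in the coefficients of an affine perturbation. No stratification of matrices by rank is needed.

Several ideas are borrowed. Adjoining a null vector is the device of Moore and Spence [7] for computing turning points. The use of Sard's theorem for homotopies is familiar from [8], and semialgebraic methods are well established in generic optimization (see e.g. [9]). From [3] we keep the affine perturbations, the system describing dependent gradients, the use of Fubini's theorem, and the remark that certain constraints are never active together.

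Section 2 states the classical tools. Section 3 defines the five types and gives a criterion for them. Section 4 proves the genericity statements, the main one being Proposition 3.

## 2. Preliminaries

The data space carries the strong topology $C^3_S$. A basic neighbourhood of $\theta$ consists of the maps whose derivatives up to order three differ from those of $\theta$ by less than $\varepsilon(y)$, where $\varepsilon$ is continuous and positive. As in [3], a set is *generic* if it equals a countable intersection of open dense sets.

A system of equations is *regular* if its Jacobian with respect to the unknowns has full row rank at every solution. A regular system with more equations than unknowns has no solution. The solutions of a regular square system are isolated, hence countable.

Besides the theorems of Fubini and Weierstrass, we use two results.

**Parametric Sard theorem** [10, Ch. 2, §3]. *Let $E(\omega,a)$ be a $C^\infty$ map on $\Omega\times\mathbb R^k$, where $\Omega$ is open in a Euclidean space. If $E=0$ is regular in the unknowns $(\omega,a)$, then for almost every $a$ it is regular in the unknown $\omega$.*

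**Tarski–Seidenberg theorem** [11, §2.2]. *A subset of $\mathbb R^k$ defined by a finite formula made of polynomial equations and inequalities, logical connectives and quantifiers over real variables is semialgebraic. That is, it is a finite union of sets $\{P_0=0,\ P_1>0,\dots,P_l>0\}$ with polynomials $P_i$.*

Replacing $P_i>0$ by $P_i\ge1/k$ and intersecting with the closed ball of radius $k$, for $k=1,2,\dots$, shows that every semialgebraic set is a countable union of compact sets.

## 3. Parametric VIP and the five types

Consider a VIP in $x\in\mathbb R^N$, depending on $t\in(0,1)$, with operator $\Psi(x,t)$ and finitely many constraints $G_j(x,t)$, all of class $C^3$. The constraints are $G_j=0$ for $j\in I$ and $G_j\ge0$ otherwise. We write $\nabla$ for the gradient in $x$. For an index set $R$, put

$$G_R=(G_j)_{j\in R},\qquad L_R=\Psi-\sum_{j\in R}\mu_j\nabla G_j,\qquad F_R(u,t)=(L_R,G_R),\qquad K_R=D_uF_R,$$

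where $u=(x,\mu_R)$. Thus

$$K_R(\xi,\eta)=\Big(D_xL_R\,\xi-\sum_{j\in R}\eta_j\nabla G_j,\ \ D_xG_R\,\xi\Big).$$

Let $(x,t)$ be feasible, with active set $J=\{j\mid G_j(x,t)=0\}\supseteq I$. It is a *generalized critical point* (gc-point) if $\Psi$ and the $\nabla G_j$, $j\in J$, are linearly dependent. LICQ means that these gradients alone are independent. Let the columns of $W$ be a basis of $\ker D_xG_J$. Under LICQ, every nonzero null vector of $K_J$ has $\xi\ne0$, and $K_J$ has the same corank as the reduced Jacobian $W^TD_xL_JW$.

In [3] each type is identified by the regularity condition that fails. We write out the full conditions of [1], with $\Psi$ in place of the gradient of the objective (cf. [2]).

**Definition 1.** Suppose first that LICQ holds at a gc-point. Let $\mu$ be the unique solution of $L_J=0$, and put $S=I\cup\{j\in J\mid\mu_j\neq0\}$.

* *Type 1:* $S=J$ and $K_J$ is non-singular.
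* *Type 2:* $J\setminus S=\{k\}$, and $K_S$, $K_J$ and $D_{(u,t)}(F_S,G_k)$ are non-singular. The last condition says that $G_k$ has a nonzero $t$-derivative along the branch $F_S=0$.
* *Type 3:* $S=J$, the matrix $K_J$ has corank one, and its nonzero left and right null vectors $\ell,r$ satisfy $\ell^TD_tF_J\ne0$ and $\ell^TD_u^2F_J(r,r)\neq0$. That is, the curve $F_J=0$ has a quadratic turning point.

Suppose next that there is a nontrivial relation $\sum_{j\in J}\nu_j\nabla G_j=0$, and put $Q=\sum_{j\in J}\nu_jD_x^2G_j$. Both remaining types require

$$\operatorname{rank}D_xG_J=|J|-1,\qquad \nu_j\ne0\quad(j\in J\setminus I),\qquad \nu^TD_tG_J\ne0. \tag{2}$$

* *Type 4:* $|J|\le N$, the matrix $W^TQW$ is non-singular, and $\alpha:=\Psi^TW(W^TQW)^{-1}W^T\Psi\neq0$.
* *Type 5:* $|J|=N+1$, and no solution $\mu$ of $L_J=0$ has two vanishing components with indices in $J\setminus I$.

The problem belongs to $\mathcal F|_{(0,1)}$ if every gc-point with $0<t<1$ has one of these types.

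For arbitrary index sets $I\subseteq S\subseteq R\subseteq J$ we introduce the *test systems*

$$\sum_{j\in S}\nu_j\nabla G_j=0,\qquad G_J=0,\qquad \|\nu\|^2=1; \tag{A}$$

$$L_S=0,\qquad G_J=0; \tag{B}$$

$$L_S=0,\quad G_J=0,\quad D_xL_S\,\xi-\sum_{j\in R}\eta_j\nabla G_j=0,\quad D_xG_R\,\xi=0,\quad\|\xi\|^2=1. \tag{C}$$

The unknowns are $x$, $t\in(0,1)$, and those of $\nu_S,\mu_S,\xi,\eta_R$ that occur. The number of equations minus the number of unknowns is $|J\setminus S|$ in (A) and (C), and $|J\setminus S|-1$ in (B). Consequently, for regular systems,

$$\text{(A) or (C) solvable}\ \Rightarrow\ S=J,\qquad\qquad \text{(B) solvable}\ \Rightarrow\ |J\setminus S|\le1. \tag{3}$$

**Proposition 1.** *Let all test systems be regular. Then every gc-point satisfying LICQ is of Type 1, 2 or 3. There are at most countably many other gc-points. Each of them is of Type 5 or meets all conditions of Type 4, except possibly $\alpha\ne0$.*

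*Proof.* *LICQ holds.* With $S$ and $J$ as in Definition 1, the point solves (B), so $|J\setminus S|\le1$.

If $|J\setminus S|=1$, then (B) is square and its Jacobian $D_{(u,t)}(F_S,G_k)$ is non-singular. A nonzero null vector of $K_S$ or $K_J$ would give a solution of (C) with $R=S$ or $R=J$, contrary to (3). The point is of Type 2.

Let $S=J$. If $K_J$ is non-singular, the point is of Type 1. Otherwise a null vector $r=(\xi,\eta)$ gives a solution of the square system (C), which reads

$$F_J=0,\qquad K_Jr=0,\qquad \|\xi\|^2=1.$$

By regularity $(K_J,D_tF_J)$ is onto, so $K_J$ has corank one and $\ell^TD_tF_J\neq0$. Suppose $\ell^TD_u^2F_J(r,r)=0$. Then $D_u^2F_J(r,r)+K_Jr'=0$ for some $r'=(\xi',\eta')$. Adding a multiple of $r$ to $r'$, we may assume $\xi^T\xi'=0$. Now $(\delta u,\delta t,\delta r)=(r,0,r')$ is a null vector of the Jacobian of (C), a contradiction. The point is of Type 3.

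*LICQ fails.* Take a relation $\nu$ of norm one. It solves (A) with $S=I\cup\{j\mid\nu_j\ne0\}$, so $S=J$ by (3). Hence (A) is square, and there are at most countably many such points. The Jacobian of (A),

$$(\xi,\tau,\eta)\mapsto\Big(Q\xi+\tau\sum_{j\in J}\nu_jD_t\nabla G_j+(D_xG_J)^T\eta,\ \ D_xG_J\,\xi+\tau D_tG_J,\ \ 2\nu^T\eta\Big),$$

is bijective. A second relation $\eta\perp\nu$ would give the null vector $(0,0,\eta)$, so $\operatorname{rank}D_xG_J=|J|-1\le N$. Surjectivity of the middle component gives $\nu^TD_tG_J\neq0$. This proves (2).

If $\xi\in\ker D_xG_J$ and $W^TQ\xi=0$, then $Q\xi+(D_xG_J)^T\eta=0$ for some $\eta\perp\nu$. Thus $(\xi,0,\eta)$ is a null vector and $\xi=0$. So $W^TQW$ is non-singular. Finally, a solution of $L_J=0$ with two vanishing components in $J\setminus I$ would solve (B) with $|J\setminus S|=2$, contrary to (3). □

## 4. Genericity of the embeddings

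In both embeddings below, $y$ is all or part of $x$, and $\Psi$ and the $G_j$ are polynomials in $x$, $t$ and $\theta(y)$. For such an embedding, let $\mathcal G$ be the set of data $\theta\in C^3$ whose parametric problem belongs to $\mathcal F|_{(0,1)}$.

**Proposition 2.** *Suppose that for every polynomial map $\theta$ there are affine maps $a$, with arbitrarily small coefficients, such that $\theta+a\in\mathcal G$. Then $\mathcal G$ is generic in $C^3_S$.*

*Proof.* Let $j^3\theta(y)$ list the derivatives of $\theta$ at $y$ of orders $0$ to $3$. Let $\mathcal B$ be the set of triples $(x,t,\sigma)$, $0<t<1$, such that $(x,t)$ is a gc-point of none of the five types when $j^3\theta(y)=\sigma$. Definition 1 consists of polynomial conditions on $(x,t,\sigma)$ and on quantified vectors and matrices. So $\mathcal B$ is semialgebraic, and $\mathcal B=\bigcup_{k\in\mathbb N}\mathcal B_k$ with compact sets $\mathcal B_k$. Then

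$$\mathcal G=\bigcap_k U_k,\qquad U_k=\{\theta\mid (x,t,j^3\theta(y))\notin\mathcal B_k\text{ for all }(x,t)\}.$$

*Openness of $U_k$.* For $\theta\in U_k$, the closed set $\{(x,t,j^3\theta(y))\mid x\in\mathbb R^N,\ t\in\mathbb R\}$ has positive distance from the compact set $\mathcal B_k$. So $U_k$ contains a neighbourhood of $\theta$ with constant $\varepsilon$.

*Density of $U_k$.* Take a smooth function $\chi(y)$ with compact support that equals $1$ near the $y$-projection of $\mathcal B_k$. Given $\theta$, Weierstrass approximation and the hypothesis give polynomials $q_i\in\mathcal G$ that converge to $\theta$, with derivatives up to order three, uniformly on $\operatorname{supp}\chi$. The maps $\theta+\chi\,(q_i-\theta)$ lie in $U_k$. They converge to $\theta$ in $C^3_S$, because each $\varepsilon$ has a positive minimum on $\operatorname{supp}\chi$. □

From now on, $(f_1,\dots,f_{m+s})=(h,g)$.

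### 4.1. The standard embedding

Fix any $y_0\in\mathbb R^n$ and put $f_0=-\sum_{i=1}^mh_i$. The standard embedding of [3] has $x=y$, $I=\emptyset$ and

$$\Psi=t\Phi(y)+(1-t)(y-y_0),\qquad G_j=tf_j(y)+(1-t)\quad(j=0,\dots,m+s). \tag{4}$$

**Proposition 3.** *The set of data $(\Phi,h,g)\in C^3(\mathbb R^n,\mathbb R^{n+m+s})$ for which (4) belongs to $\mathcal F|_{(0,1)}$ is generic in $C^3_S$.*

*Proof.* We check the hypothesis of Proposition 2. Let $\theta$ be polynomial, and form the test systems for $\theta+a$, with $a$ affine.

*Step 1: each system is regular when $a$ is counted among the unknowns.* Consider a solution, with $y=\bar y$. Since $G_0+\dots+G_m=(m+1)(1-t)>0$, the set $J$ omits one of $0,\dots,m$. Hence, by varying $a$, we can add

$$b+M(y-\bar y)\ \text{ to }\Phi,\qquad d_j+c_j^T(y-\bar y)\ \text{ to }f_j\quad(j\in J),$$

with arbitrary $b,M,d_j,c_j$. (If $0\in J$, an omitted $h_i$ is used to adjust $f_0$.) The left-hand sides change as follows.

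| Expression | Change divided by $t$ |
|---|---|
| $G_j$ | $d_j$ |
| $\sum_S\nu_j\nabla G_j$, in (A) | $\sum_S\nu_jc_j$ |
| $\nabla G_j^T\xi$, in (C) | $c_j^T\xi$ |
| $L_S$ | $b-\sum_S\mu_jc_j$ |
| $D_xL_S\,\xi-\sum_R\eta_j\nabla G_j$ | $M\xi-\sum_R\eta_jc_j$ |

We have $\nu\ne0$ in (A) and $\xi\ne0$ in (C). So, in each system, any prescribed changes are obtained by choosing $d_j$, $c_j$, $b$, $M$ in this order. Only the normalization remains. Rescaling $\nu$, or $(\xi,\eta)$, changes it to first order and keeps all other equations satisfied. The Jacobian is therefore onto.

*Step 2: choice of $a$.* By Sard's theorem, almost every $a$ makes the finitely many test systems regular. Write $a=(\beta,a')$, where $\beta$ is the constant term added to $\Phi$. By Fubini's theorem there are arbitrarily small $a'$ for which regularity holds for almost every $\beta$. Fix such an $a'$.

The feasible points at which LICQ fails, and the matrices $W$ and $Q$ there, do not depend on $\beta$. By Proposition 1, it only remains to secure $\alpha\neq0$ at countably many of them. At each of these, $W^TQW$ is a non-singular symmetric matrix of order $N+1-|J|\ge1$, and $\alpha$ is a polynomial in $\beta$ with quadratic part

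$$t^2\,\beta^TW(W^TQW)^{-1}W^T\beta .$$

This is not identically zero, since $W^T$ is onto. Each point thus excludes only a null set of $\beta$, and $\theta+a\in\mathcal G$ for almost every $\beta$. □

### 4.2. The penalty embedding

Here $x=(y,z)$, with $z=(v,w)\in\mathbb R^{m+s}$, and $I=\{1,\dots,m\}$. Fix $w_0\in\mathbb R^s$ with positive components, and put $z^0=(0,w_0)$ and $x^0=(0,z^0)$. The penalty embedding of [3] is

$$\begin{gathered}\Psi=\big(t\Phi(y)+(1-t)y,\ z-z^0\big),\qquad G_0=p-\|x\|^2,\\ G_j=tf_j(y)+(1-t)z_j\quad(j=1,\dots,m+s).\end{gathered} \tag{5}$$

In [3], $p$ is large and $x^0$ is a non-degenerate solution at $t=0$, which requires $p>\|w_0\|^2$.

**Proposition 4.** *Let $w_0$ have positive components and let $p>\|w_0\|^2$. The set of data $(\Phi,h,g)\in C^3(\mathbb R^n,\mathbb R^{n+m+s})$ for which (5) belongs to $\mathcal F|_{(0,1)}$ is generic in $C^3_S$. Points of Type 5 do not occur.*

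*Proof.* The last claim follows from $|J|\le m+s+1\le N$. For the first we repeat the two steps above. We say that some variables *control* a group of equations if the derivative of the group with respect to them is onto.

*Step 1.* Write $\xi=(\xi_y,\zeta)$ and $\kappa=1+2\mu_0$. Set $\nu_j=\mu_j=0$ for $j\notin S$, and $\eta_j=0$ for $j\notin R$. The normalizations are treated as before. The table remains valid for the constraints with $j\ge1$ and for the $y$-components of the vector equations, with sums over $j\geq1$ and with $\xi_y$ for $\xi$ in the right column. So $a$ controls these equations, provided that $(\nu_j)_{j\ge1}\ne0$ in (A) and $\xi_y\neq0$ in (C).

The other equations do not involve $a$. They are $G_0=0$ (if $0\in J$), $x^T\xi=0$ (in (C), if $0\in R$), and, for $j\ge1$, the $z$-components

$$(1-t)\nu_j-2\nu_0z_j=0\qquad\text{in (A)}, \tag{6}$$

$$\kappa z_j-z_j^0-(1-t)\mu_j=0\qquad\text{in (B) and (C)}, \tag{7}$$

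$$\kappa\zeta_j+2\eta_0z_j-(1-t)\eta_j=0\qquad\text{in (C)}. \tag{8}$$

It suffices to check the two provisos and to show that these other equations have independent gradients. Note that $\kappa\neq0$ whenever some $j\ge1$ lies outside $S$, because (7) then gives $\kappa z_j=z_j^0>0$.

*System (A).* By (6), $\nu_0=0$ would imply $\nu=0$. So $\nu_0\ne0$ and $\|x\|^2=p$. Since $\nabla G_0\neq0$, some $\nu_j$ with $j\ge1$ is nonzero. The variable $z$ controls (6). The scaling $(x,\nu_0)\mapsto(\rho x,\nu_0/\rho)$ preserves (6) and changes $G_0$ to first order.

*System (B).* The variables $\mu_j$ ($j\in S$) and $z_j$ ($j\notin S$), $j\geq1$, control (7). If $0\in S$, the scaling $(x,\kappa)\mapsto(\rho x,\kappa/\rho)$ preserves (7) and changes $G_0$ to first order. If $0\in J\setminus S$, then $\kappa=1$. In this case scaling $(x-x^0,\mu)$ preserves (7) and changes $G_0$ at the rate $-2x^T(x-x^0)$, which is negative because $\|x\|^2=p>\|x^0\|^2$.

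*System (C).* The equations treated under (B) do not contain $(\xi,\eta)$, so it is enough to control the new ones by $(\xi,\eta)$. The variables $\eta_j$ ($j\in R$) and $\zeta_j$ ($j\notin R$), $j\geq1$, control (8). If $0\in R$, the variation $(\delta\xi,\delta\eta_0)=(x,-\kappa/2)$ preserves (8) and changes $x^T\xi$ by $p$.

Finally, suppose $\xi_y=0$. Then $\|\zeta\|=1$, and $D_xG_R\,\xi=0$ gives $\zeta_j=0$ for $j\in R\setminus\{0\}$ and $\eta_0z^T\zeta=0$. Multiplying (8) by $\zeta_j$ and summing yields $\kappa=0$. But some $\zeta_j$ is nonzero, and this $j$ lies outside $R\supseteq S$. Hence $\kappa\neq0$, a contradiction.

*Step 2.* Only the check that $\alpha$ is a nonzero polynomial in $\beta$ changes. Where LICQ fails we have $\nu_0\neq0$, so $\ker D_xG_J$ is cut out by the constraints $j\in J\setminus\{0\}$. These determine the corresponding $\zeta_j$ from $\xi_y$. Choose $W$ so that $\xi_y$ and the $\zeta_j$, $j\notin J$, are the coordinates on this kernel.

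The matrix $Q$ is block diagonal, with $z$-block $-2\nu_0\,\mathrm{Id}$. Therefore

$$W^TQW=\operatorname{diag}(Q_1,-2\nu_0\,\mathrm{Id}),\qquad W^T(\beta,0)=(\beta,0),$$

where $Q_1$ is symmetric of order $n$ and, by Proposition 1, non-singular. The quadratic part of $\alpha$ is $t^2\beta^TQ_1^{-1}\beta$, which is not identically zero. □

## 5. Conclusions

Propositions 3 and 4 are the genericity statements of [3] for the standard and the penalty embedding, with the same data space, topology and parameter interval. The proof in [3] passes through the openness of the set of good data over compact $t$-intervals. That intermediate fact is neither used nor reproved here. For any other embedding that is polynomial in $x$, $t$ and the data, Propositions 1 and 2 reduce genericity to the same two checks: the rank computation of Step 1 and the non-vanishing of $\alpha$ in Step 2.
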